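# A CRITERION FOR THE GLOBAL CONVERGENCE OF DECOMPOSITION METHODS UNDER A MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Adomian's decomposition series for the equation $u=\lambda Gg(u)$. The function $g$ is analytic at $0$ and not affine, $g(0)\ne0$, and $G$ ranges over the bounded operators on spaces of continuous functions that obey the maximum principle. We prove that the series continues analytically to an open cone of parameters for all $G$ if and only if, for each $\lambda$ in the cone, the planar equation $z'=\lambda g(z)$ has a convex forward invariant set that contains $0$ and lies in the star of analyticity of $g$. This determines the nonlinearities for which a convergence-control parameter exists for all $G$ and all $\lambda<0$. For real $g$ with $g(0)>0$, it also determines those for which the diagonal Padé approximants always converge near $0$ and off the real axis. In that case the components of the series are necessarily moments of positive measures, which gives explicit error bounds.

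2020 *Mathematics Subject Classification*: 65J15, 47H30, 41A21.

*Key words and phrases*: decomposition techniques, global convergence, Hammerstein equation, maximum principle, Padé approximants.

## 1. Introduction

We are concerned with approximating a solution of

$$F(u):=u-\lambda Gg(u)=0 \tag{1.1}$$

when no good initial point is available. Here $u$ belongs to the Banach space $X=C(E)$ of complex continuous functions on a compact Hausdorff space $E$, and $\lambda\in\mathbb C$. Throughout the paper, *$g$ is holomorphic near $0$, is not affine, and satisfies $g(0)\ne0$*.

The bounded linear operator $G$ on $X$ is a *potential operator*. This means that for every $c>0$ the operator $I+cG$ is invertible and $P_c=cG(I+cG)^{-1}$ satisfies

$$0\le f\le1\quad\Longrightarrow\quad 0\le P_cf\le1. \tag{1.2}$$

When $G$ inverts a differential operator, (1.2) is the weak maximum principle. It holds for the Dirichlet Green operator of a smooth uniformly elliptic operator $-\sum a_{ij}\partial_i\partial_j+b\cdot\nabla$ on a smooth bounded domain in any dimension. It also holds for the Volterra operator $f\mapsto\int_0^xf$, and for the inverse of a nonsingular matrix with nonpositive off-diagonal entries and nonnegative row sums.

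Adomian's decomposition [2] represents the solution as

$$u_G(\lambda)=\sum_{n\ge1}u_n\lambda^n,\qquad u_0=0,\quad u_{n+1}=GA_n(u_0,\dots,u_n), \tag{1.3}$$

where $A_n$ is the coefficient of $t^n$ in $g(\sum u_kt^k)$. Truncated decompositions lead to many multi-point iterative methods. Argyros, George and Erappa [3] obtained a convergence ball and error bounds for a family of such methods, assuming Lipschitz conditions on $F'$. The convergence theorems for the full series are local as well [1, 7, 16].

Two devices are used in practice to go further. Neither requires the inversion of $F'$.

- The damped decomposition, a form of the homotopy analysis method [10, 15]. For a convergence-control parameter $\alpha\in(0,1]$ one sums $\sum y_n$, where

$$y_0=0,\qquad y_{n+1}=(1-\alpha)y_n+\alpha\lambda GA_n(y_0,\dots,y_n). \tag{1.4}$$

- The Adomian–Padé method (see e.g. [13]). At each $x\in E$ one forms the Padé approximants of $\sum u_n(x)\lambda^n$,

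$$R_m(\lambda,x)=[m/m],\qquad \widetilde R_m(\lambda,x)=[m+1/m]. \tag{1.5}$$

The general convergence theorems known to us for (1.4) assume that its terms decay [12]. Padé approximants of a general series need not converge at all [4].

To see what is at stake, consider the Bratu problem

$$-u''=\lambda e^u,\qquad u(-1)=u(1)=0. \tag{1.6}$$

It has a unique real solution for every $\lambda<0$. However, (1.3) diverges for $|\lambda|>0.8784\ldots$, because of a turning point on the positive axis. One wants to know whether (1.4) and (1.5) recover the solution, and whether they still do so when $-d^2/dx^2$ is replaced by an operator for which no formula is available.

We determine the nonlinearities for which these devices work for all potential operators. The answer depends only on the scalar equation

$$z'(s)=\lambda g(z(s)),\qquad s\ge0. \tag{1.7}$$

Let $\Sigma$ be the set of $z$ such that $g$ continues analytically along $[0,z]$. This is an open star-shaped set on which $g$ is holomorphic. A *trapping set* for $\lambda\neq0$ is a convex set $K$ with $0\in K\subset\Sigma$ such that every solution of (1.7) starting in $K$ exists and remains in $K$ for all $s\ge0$. We call $\lambda$ *admissible* if it has a trapping set. Our results are the following.

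- The series (1.3) continues to an open cone for all $G$ if and only if every point of the cone is admissible (Theorem 2.2).
- Method (1.4) can be made to converge for all $G$ and all $\lambda<0$ if and only if every $\lambda$ with $\operatorname{Re}\lambda<0$ is admissible (Theorem 2.3).
- Let $g$ be real with $g(0)>0$. Then the $R_m$ converge near $0$ and off the real axis for all $G$ if and only if every nonreal $\lambda$ is admissible. This happens exactly when the $u_n(x)$ are always moments of a positive measure (Theorem 2.4). Real $\lambda$ are treated in Theorem 2.5.

For instance, if $g(z)=e^z$, then for every $G$ method (1.5) converges for all real $\lambda$ below the critical parameter. If $g(z)=(1+z)^p$ with $p>1$, the criterion for (1.4) holds exactly when $p\ge3/2$, and that for (1.5) exactly when $p\ge2$.

The closest earlier work known to us is that of Barnsley and Bessis [5] (see also [6]). For an elliptic equation with a quadratic nonlinearity, they continued the positive solution to a half-plane of the coupling constant, represented it as a Laplace transform, and deduced converging bounds from generalized Padé approximants. The idea of bounding such solutions through a moment representation is theirs, and we claim no priority for representations concerning particular powers. Our contribution is the necessary and sufficient condition for a general $g$. That convex invariant sets confine the solutions of elliptic and parabolic systems goes back to Weinberger [14] and to Chueh, Conley and Smoller [8]. We apply this principle in the complex plane.

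Section 2 contains the theorems and their proofs. Section 3 applies them to specific nonlinearities.

## 2. Global convergence analysis

We first introduce some parameters. Write $U(z,\rho)$ for the open disc with center $z$ and radius $\rho$. Choose $\rho,M,L>0$ such that $\overline U(0,\rho)\subset\Sigma$ and $|g|\le M$, $|g'|\le L$ on this disc. A potential operator is positive, since $G=\lim_{c\to0}P_c/c$. Put $T=G1$ and $\tau=\|T\|+1$, and choose $r>0$ with

$$rM\tau<\rho,\qquad 2rL\tau<1. \tag{2.1}$$

For $|\lambda|<r$, the contraction principle gives a unique solution of (1.1) with $\|u\|\le\rho$. It is holomorphic in $\lambda$, it equals the sum of (1.3), and it satisfies $|u|\le M|\lambda|T$.

An *open cone* is an open set $S\subset\mathbb C\setminus\{0\}$ invariant under multiplication by positive numbers. We say that $u_G$ *extends to* $S$ if it has an $X$-valued holomorphic extension, also written $u_G$, to the star-shaped domain $D=S\cup U(0,r)$. This property does not depend on the choice of $r$.

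Let $\Psi^\lambda_s(z)$ be the value at time $s$ of the solution of (1.7) in $\Sigma$ starting at $z$. For fixed $s$, it is defined and holomorphic on an open set of pairs $(\lambda,z)$, and it is injective in $z$.

We shall use a theorem of Langley [9]: *if $f$ is transcendental and entire, then $z'=f(z)$ has infinitely many pairwise disjoint trajectories that tend to infinity in finite increasing time.*

**LEMMA 2.1.** (a) *No trapping set equals $\mathbb C$.*

(b) *If a zero $z_0$ of $g$ is interior to a trapping set for $\lambda$, then $g'(z_0)\ne0$ and $\operatorname{Re}(\lambda g'(z_0))\le0$.*

(c) *Let a trapping set $K_\lambda$ be given for each $\lambda$ in an open cone $S$. Then near each $\lambda_0\in S$ there is a holomorphic function $\zeta$ with $\zeta(\lambda)\notin K_\lambda$.*

*Proof.* (a) Otherwise the maps $\Psi_s^\lambda$ are entire and injective, hence affine. Differentiation at $s=0$ shows that $g$ is affine.

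(b) The maps $\Psi^\lambda_s$ send the interior of the trapping set into itself, and by (a) this interior is conformally a disc. They fix $z_0$ with derivative $e^{s\lambda g'(z_0)}$, and they are not all the identity. Both assertions follow from Schwarz's lemma.

(c) If $\Sigma\ne\mathbb C$, take a constant $\zeta\notin\Sigma$.

Suppose that $g$ is a polynomial of degree $d\ge2$. Then $h(z)=\int_z^\infty dw/g(w)$ is holomorphic at $\infty$ and vanishes there to order $d-1$. It therefore has a holomorphic right inverse $Z$ on a small sector with vertex $0$ about the direction $\lambda_0$, with $Z(t)\to\infty$ as $t\to0$. For small $\varepsilon>0$ and $\lambda$ near $\lambda_0$, the function $Z((\varepsilon-s)\lambda)$ solves (1.7) and blows up at $s=\varepsilon$. Take $\zeta(\lambda)=Z(\varepsilon\lambda)$.

Finally, let $g$ be transcendental and entire, and suppose that no constant $\zeta$ works. Then each point of $\mathbb C$ lies in $K_{\lambda_n}$ for some sequence $\lambda_n\to\lambda_0$. At most two of Langley's trajectories for $f=\lambda_0g$ lie in the line $\mathbb R\lambda_0g(0)$. So there is a point $z_0$ outside this line whose trajectory blows up.

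Put $p(\lambda)=\Psi_\varepsilon^\lambda(0)=\varepsilon\lambda g(0)+O(\varepsilon^2)$, with $\varepsilon$ so small that $z_0$ and $p(\lambda_0)$ are linearly independent over $\mathbb R$. Choose $\lambda_n\to\lambda_0$ with $3z_0-p(\lambda_0)\in K_{\lambda_n}$. This set also contains $0$ and $p(\lambda_n)$, so for large $n$ it contains a fixed disc $U(z_0,\delta)$. Thus $\delta_n=\operatorname{dist}(z_0,\mathbb C\setminus K_{\lambda_n})$ lies in $[\delta,\infty)$.

Write $z_n(s)=\Psi_s^{\lambda_n}(z_0)$. The map $\Psi_s^{\lambda_n}$ is univalent on $U(z_0,\delta_n)$, takes its values in $K_{\lambda_n}$, and has derivative $g(z_n(s))/g(z_0)$ at $z_0$. Koebe's one-quarter theorem gives

$$\frac{\delta_n|g(z_n(s))|}{4|g(z_0)|}\le\operatorname{dist}(z_n(s),\mathbb C\setminus K_{\lambda_n})\le\delta_n+|z_n(s)-z_0|.$$

Hence $|z_n'|\le4|\lambda_ng(z_0)|(1+|z_n-z_0|/\delta)$. By Gronwall's inequality, the $z_n$ are uniformly bounded on bounded time intervals. By continuous dependence on $\lambda$, this contradicts the blow-up for $\lambda_0$. ∎

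**THEOREM 2.2.** *For an open cone $S$, the following are equivalent:*

(i) *$u_G$ extends to $S$ for every compact Hausdorff space $E$ and every potential operator $G$ on $C(E)$;*

(ii) *every $\lambda\in S$ is admissible.*

*If they hold and $\lambda\in S$, then $u_G(\lambda)$ solves (1.1). Moreover, the set $V_\lambda$ of all values $u_G(\lambda)(x)$, over all $E$, $G$ and $x$, is a trapping set for $\lambda$, and it lies in the closure of every trapping set for $\lambda$.*

*Proof.* (ii)⇒(i). Choose any trapping sets $K_\lambda$, $\lambda\in S$. Fix $G$ and $c\ge1$, and define

$$v_0=0,\qquad v_{k+1}(\lambda)=P_c\big[\Psi^\lambda_{1/c}(v_k(\lambda))\big]. \tag{2.2}$$

We first show that the $v_k$ are well defined on $D$. By (1.2), each functional $f\mapsto(P_cf)(x)$ is a positive measure of mass at most one. So the values of $P_cf$ lie in the convex hull of the compact set $f(E)\cup\{0\}$. For $\lambda\in S$, induction shows that $v_k(\lambda)$ is defined and takes its values in $K_\lambda$.

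For $|\lambda|<r$, put $w=T+1/c$, so that

$$1/c\le w\le\tau,\qquad P_cw=T=w-1/c. \tag{2.3}$$

By (2.1), a trajectory starting with modulus at most $M|\lambda|T(x)$ stays in $U(0,\rho)$ up to time $1/c$, and it ends with modulus at most $M|\lambda|w(x)$. By (2.3) and induction, $v_k(\lambda)$ is defined and $|v_k|\le M|\lambda|T$. It follows from (2.2) that each $v_k:D\to X$ is holomorphic.

Next we compare $v_k$ with $u=u_G$ for $|\lambda|<r$. Equation (1.1) can be written as

$$u=P_c\big[u+\lambda g(u)/c\big].$$

For the trajectories just considered, $\Psi_{1/c}^\lambda$ has Lipschitz constant at most $e^{rL/c}$. It differs from $z+\lambda g(z)/c$ by at most $B/c^2$, where $B=r^2LM/2$. Therefore

$$|v_{k+1}-u|\le e^{rL/c}P_c|v_k-u|+B/c^2.$$

If $|v_k-u|\le\delta w$ with $\delta\ge2B/c$, then (2.3) gives

$$|v_{k+1}-u|\le e^{rL/c}\delta\Big(w-\frac1{2c}\Big)\le\kappa\delta w,\qquad \kappa=\exp\Big(\frac{rL}c-\frac1{2c\tau}\Big)<1.$$

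Since $|v_0-u|\le Mrw$, there is an index $k(c)$ such that

$$\|v_{k(c)}(\lambda)-u(\lambda)\|\le2B\tau/c\qquad(|\lambda|<r). \tag{2.4}$$

Consider the family of all scalar functions $v_k(\cdot)(x)$, over all $c$, $k$ and $x$. Near $\lambda_0\in S$, take $\zeta$ from Lemma 2.1(c). Since $K_\lambda$ is convex and contains $0$, we have $\zeta(\lambda)\neq0$ and $2\zeta(\lambda)\notin K_\lambda$. The holomorphic functions $v_k(\cdot)(x)/\zeta$ therefore omit $1$ and $2$, and Montel's theorem shows that the family is normal near $\lambda_0$.

The family is bounded on $U(0,r)$ and $D$ is connected, so it is locally uniformly bounded on $D$. By (2.4) and Vitali's theorem for $X$-valued functions, $v_{k(c)}$ converges locally uniformly on $D$ as $c\to\infty$. The limit extends $u_G$. Its values at $\lambda\in S$ lie in $\overline{K_\lambda}$, which also proves the last assertion of the theorem.

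(i)⇒(ii). Take potential operators $G_j$ on $C(E_j)$ and points $x_j\in E_j$ for $j=1,2$. Let $\beta\in[0,1]$ and $s_0>0$, and put

$$v(\lambda)=\beta u_{G_1}(\lambda)(x_1)+(1-\beta)u_{G_2}(\lambda)(x_2).$$

Let $E$ be the disjoint union of $E_1$, $E_2$ and $Q=[0,1]\times[0,s_0]$. Let $G$ act as $G_j$ on $E_j$, and on $Q$ set

$$(Gf)(\theta,s)=\theta\big[\beta(G_1f)(x_1)+(1-\beta)(G_2f)(x_2)\big]+\int_0^sf(\theta,t)\,dt.$$

The operator $I+cG$ is block triangular with invertible diagonal blocks. If $0\le f\le1$ and $y=P_cf$, then $0\le y\le1$ on $E_1\cup E_2$. On $Q$ we have

$$\partial_sy=c(f-y),\qquad y(\theta,0)=\theta[\beta y(x_1)+(1-\beta)y(x_2)],$$

so $0\le y\le1$ there too. Thus $G$ is a potential operator.

By (i), $H(\lambda,\theta,s)=u_G(\lambda)(\theta,s)$ is holomorphic in $\lambda\in D$, and $H(\lambda,\theta,0)=\theta v(\lambda)$. Hence $V_\lambda$ is convex and contains $0$. For small $\lambda$,

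$$H(\lambda,\theta,s)=\theta v(\lambda)+\lambda\int_0^sg(H(\lambda,\theta,t))\,dt. \tag{2.5}$$

By induction, the coefficient of $\lambda^n$ in $H$ is a polynomial in $(\theta,s)$ of degree at most $n$.

We show that $v(\lambda_1)\in\Sigma$ for $\lambda_1\in S$, following Bernstein's argument for separately analytic functions. Let $\varphi$ map $U(0,1)$ conformally onto a convex neighbourhood of $[0,\lambda_1]$ that is relatively compact in $D$, with $\varphi(0)=0$. Then

$$H(\varphi(\xi),\theta,s)=\sum_nc_n(\theta,s)\xi^n,$$

where $c_n$ is a polynomial of degree at most $n$. Cauchy's estimate gives $|c_n|\le C$ on $Q$, with $C$ independent of $n$. Markov's inequality gives $|\partial_sc_n|\le2n^2C/s_0$ on $Q$.

Choose $\sigma>1$ with $\sigma|\varphi^{-1}(\lambda_1)|<1$. By Bernstein's inequality, there is an open ellipse $\mathcal E$ with foci $0$ and $1$ on which $|\partial_sc_n(\theta,0)|\le2n^2C\sigma^n/s_0$ for all $n$. Consequently,

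$$\Gamma(\xi,\theta)=\sum_n\partial_sc_n(\theta,0)\xi^n$$

is holomorphic on $U(0,1/\sigma)\times\mathcal E$. By (2.5), for small $\xi$ and $\theta\in[0,1]$,

$$\Gamma(\xi,\theta)=\varphi(\xi)\,g\big(\theta v(\varphi(\xi))\big).$$

Since $v\circ\varphi$ is bounded, this identity persists for all $|\xi|<1/\sigma$ and all small complex $\theta$. Taking $\xi=\varphi^{-1}(\lambda_1)$, we find that $\theta\mapsto g(\theta v(\lambda_1))$ continues to $\mathcal E\supset[0,1]$. This means that $v(\lambda_1)\in\Sigma$.

We have proved that $V_\lambda\subset\Sigma$ for $\lambda\in S$. So for every potential operator, $g(u_G(\lambda))$ is holomorphic on $D$, and (1.1) holds there by the identity theorem. In particular, (2.5) holds on $S$. With $\theta=\beta=1$, it says that the trajectory of an arbitrary point of $V_\lambda$ exists and stays in $V_\lambda$ up to the arbitrary time $s_0$. Thus $V_\lambda$ is a trapping set. ∎

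We now turn to method (1.4). Its interpretation as an Euler transform, used below, is known [11].

**THEOREM 2.3.** *The following are equivalent:*

(i) *for every potential operator and every $\lambda<0$, there is $\alpha\in(0,1]$ such that $\sum y_n$ converges in $X$;*

(ii) *every $\lambda$ with $\operatorname{Re}\lambda<0$ is admissible.*

*If they hold and $\lambda<0$, then $\sum y_n$ converges geometrically to a solution of (1.1) for each $\alpha\in(0,1]$ with*

$$\alpha<\frac{2r^2}{r^2+\lambda^2}, \tag{2.6}$$

*where $r$ is given by (2.1).*

*Proof.* By (1.4), the series $y(t)=\sum y_nt^n$ satisfies $(1-(1-\alpha)t)y=\alpha t\lambda Gg(y)$. Hence

$$y(t)=u_G\Big(\frac{\alpha\lambda t}{1-(1-\alpha)t}\Big).$$

For $\lambda<0$, the inner function maps $U(0,1)$ conformally onto the disc $\Delta$ with diameter $(\lambda,b)$, where $b=\alpha|\lambda|/(2-\alpha)\le|\lambda|$.

If $\sum y_n$ converges, then $u_G$ continues to $\Delta$. Under (i), these discs all contain $0$ and together cover the open left half-plane. So (ii) follows from Theorem 2.2.

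Conversely, assume (ii) and (2.6). A point $z\in\overline\Delta$ with $\operatorname{Re}z\ge0$ satisfies $|z|^2\le b|\lambda|<r^2$. By Theorem 2.2, $y$ is therefore holomorphic near $\overline U(0,1)$, and $y(1)=u_G(\lambda)$ solves (1.1). ∎

For method (1.5) we need some scalar functions. Given $t_-\le0\le t_+$, let $W$ be the set of $\lambda$ such that $1-\lambda t\ne0$ for all $t\in[t_-,t_+]$. On $W$ define, with principal square roots,

$$a=\sqrt{1-\lambda t_+},\qquad b=\sqrt{1-\lambda t_-},\qquad q=\frac{b-a}{b+a}.$$

The segment $[a^2,b^2]$ contains $1$ and avoids $0$. Hence $\operatorname{Re}(a/b)>0$ and $|q|<1$.

**THEOREM 2.4.** *Suppose that $g$ has real Taylor coefficients and $g(0)>0$. The following are equivalent:*

(i) *every nonreal $\lambda$ is admissible;*

(ii) *for every potential operator and every $x\in E$, there is a positive measure $\mu_x$ on $\mathbb R$ with $u_{n+1}(x)=\int t^n\,d\mu_x(t)$ for all $n\ge0$;*

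(iii) *for every potential operator there is $\varepsilon>0$ such that, for each compact $C\subset(\mathbb C\setminus\mathbb R)\cup U(0,\varepsilon)$, the $R_m$ converge uniformly on $C\times E$ to a bounded function.*

*If they hold, all $\mu_x$ are supported in $[-1/r,1/r]$. If $[t_-,t_+]$ contains $0$ and all the supports, then $u_G$ extends holomorphically to $W$, and there*

$$|u_G(\lambda)(x)-R_m(\lambda,x)|\le\frac{4|\lambda|u_1(x)}{|ab|(1-|q|)}\,|q|^{2m}\qquad(m\ge1). \tag{2.7}$$

*Proof.* (i)⇒(ii). Apply Theorem 2.2 with $S=\mathbb C\setminus\mathbb R$, and let $\operatorname{Im}\lambda>0$. We claim that $g\ge0$ on $V_\lambda\cap\mathbb R$.

Suppose that $g(z_1)<0$ at a real point $z_1\in V_\lambda$. Let $z_0$ be the zero of $g$ between $0$ and $z_1$ that is nearest to $0$. The trajectories of $0$ and $z_1$ enter opposite half-planes, so $z_0$ is interior to $V_\lambda$. By Lemma 2.1(b), the real number $\gamma=g'(z_0)$ is nonzero.

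Let $\Phi(t)=u_G(t)(1)$, where $G$ is the Volterra operator on $[0,1]$. Then $\Phi'=g(\Phi)$ and $\Phi(0)=0$, so $\Phi(s\nu)=\Psi_s^\nu(0)\in V_\nu$ for nonreal $\nu$ and $s\geq0$. On the real half-axis $\gamma t\le0$, the solution of this initial value problem exists and tends to $z_0$. A holomorphic vector field is linearizable at a simple zero. Hence, far out on that half-axis, the solution equals $k(e^{\gamma t})$ with $k$ holomorphic near $0$.

By the identity theorem, applied along the half-axis, $\Phi(t)=k(e^{\gamma t})$ whenever $\operatorname{Im}t>0$ and $-\gamma\operatorname{Re}t$ is large. Thus $\Phi(t+i\omega)=\Phi(t)$ throughout the upper half-plane, with $\omega=2\pi/|\gamma|$. Letting $t\to0$ gives $\Phi(i\omega)=0$.

So $s\mapsto\Phi(is)$ is a nonconstant closed orbit in the convex set $V_i$, and it encloses a zero $z_2$ of $g$. The holomorphic map $\Psi_\omega^i$ is the identity on the orbit, and hence inside it. Therefore $e^{i\omega g'(z_2)}=1$, and $g'(z_2)$ is real.

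The point $z_2$ is interior to the convex hull of finitely many points $\Phi(is_j)$. By continuity, it is interior to $V_\nu$ for all $\nu$ near $i$. Lemma 2.1(b) now gives $g'(z_2)\ne0$ and $g'(z_2)\operatorname{Re}\nu\le0$ for all such $\nu$. This is impossible, and the claim follows.

Each real point of $V_\lambda$ is thus either an equilibrium of (1.7) or a point where $\operatorname{Im}z'>0$. Hence $V_\lambda\cap\{\operatorname{Im}z\ge0\}$ is a trapping set. By the last assertion of Theorem 2.2, $\operatorname{Im}u_G(\lambda)(x)\ge0$ for all $G$ and $x$.

The function $z\mapsto u_G(1/z)(x)$ is holomorphic outside $[-1/r,1/r]$ and vanishes at infinity. It commutes with conjugation and has nonpositive imaginary part in the upper half-plane. By Nevanlinna's representation, it equals $\int(z-t)^{-1}d\mu_x(t)$ for a finite positive measure on that interval. Equivalently,

$$u_G(\lambda)(x)=\int\frac{\lambda}{1-\lambda t}\,d\mu_x(t), \tag{2.8}$$

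which gives (ii).

(ii)⇒(iii). Since $\|u_n\|\le\rho r^{-n}$, the supports lie in $[-1/r,1/r]$. The right side of (2.8) is holomorphic on $W$ as a map into the space of bounded functions on $E$. Its values near $0$ lie in the closed subspace $X$, so all its values do. It therefore extends $u_G$.

Let $\mu_{x,m}$ be the $m$-point Gauss quadrature rule of $\mu_x$, or $\mu_x$ itself if its support has fewer than $m$ points. This is a positive measure on $[t_-,t_+]$ with the same moments as $\mu_x$ up to order $2m-1$. As is classical [4], $R_m$ is obtained by replacing $\mu_x$ with $\mu_{x,m}$ in (2.8). Writing $2t=t_++t_-+(t_+-t_-)\cos\vartheta$, we have

$$\frac1{1-\lambda t}=\frac1{ab}\Big(1+2\sum_{n\ge1}q^n\cos n\vartheta\Big).$$

The terms with $n<2m$ have the same integrals for both measures, and each measure has mass $u_1(x)$. Summing the remaining terms gives (2.7), and hence (iii).

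(iii)⇒(i). The limit is locally bounded in the supremum norm and is holomorphic at each $x$. So it is holomorphic as a map into the bounded functions on $E$. Even in a degenerate Padé table, $R_m$ agrees with (1.3) through order $m$. The limit therefore has the Taylor series (1.3), and it is $X$-valued as above. Theorem 2.2 gives (i). ∎

**THEOREM 2.5.** *Suppose that the hypotheses and the equivalent conditions of Theorem 2.4 hold, and let $G$ be a potential operator.*

(a) *If $-1$ is admissible, one can take $t_-=0$. For every $\lambda<0$, the function $u_G(\lambda)$ is a real solution of (1.1), and*

$$\widetilde R_m(\lambda,x)\le u_G(\lambda)(x)\le R_m(\lambda,x). \tag{2.9}$$

*Both bounds converge to it geometrically, uniformly on $E$.*

(b) *Suppose that $g$ is nondecreasing and convex on $J=\Sigma\cap[0,\infty)$. Let $\lambda^*$ be the supremum of the $\lambda>0$ for which (1.1) has a solution with values in $J$. Then one can take $t_+=1/\lambda^*$. For $0<\lambda<\lambda^*$, the function $u_G(\lambda)$ is the minimal such solution, and (2.7) holds.*

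*Proof.* (a) Apply Theorem 2.2 with $S=\mathbb C\setminus[0,\infty)$. Then $u_G$ is holomorphic and real on the negative axis, and it solves (1.1) there. By the Stieltjes inversion formula, $\mu_x$ has no mass on $(-\infty,0)$.

For $\lambda<0$, the even derivatives of $f(t)=\lambda/(1-\lambda t)$ are negative on $[0,t_+]$. The error formula for Gauss quadrature gives $u_G\le R_m$. Moreover,

$$u_G(\lambda)(x)=\lambda u_1(x)+\lambda\int f(t)\,t\,d\mu_x(t),$$

and the Gauss rule for the positive measure $t\,d\mu_x$ turns this expression into $\widetilde R_m$. This gives the other inequality in (2.9). It also gives (2.7) for $\widetilde R_m$, with $\lambda^2u_2$ in place of $|\lambda|u_1$.

(b) Let $w\in X$ have values in $J$ and satisfy $w\ge\lambda_1Gg(w)$ for some $\lambda_1>0$. Take $\lambda=\kappa\lambda_1$ with $0\le\kappa<1$. The iterates $z_0=0$, $z_{n+1}=\lambda Gg(z_n)$ increase and stay below $\kappa w$.

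Define positive operators $N_nf=\lambda G(g'(z_n)f)$. By convexity, they increase with $n$ and satisfy

$$N_n(w-z_n)\le\lambda G(g(w)-g(z_n))\le\kappa w-z_{n+1}\le\kappa(w-z_n).$$

Since $w-z_n\ge(1-\kappa)w$, we obtain $N_n^jw\le\kappa^jw/(1-\kappa)$ for all $j$. Hence

$$0\le z_{n+1}-z_n\le N_n^nz_1\le\frac{\kappa^{n+1}}{1-\kappa}\,w.$$

Thus $z_n$ converges in $X$ to the minimal solution $z(\lambda)$, which is continuous on $[0,\lambda_1)$.

The operator $N=\lim N_n$ also satisfies $N^jw\le\kappa^jw/(1-\kappa)$. Moreover, $N1$ is bounded by a multiple of $T$, and $T\le w/(\lambda_1g(0))$. So the spectral radius of $N$ is at most $\kappa$, and $F'(z(\lambda))=I-N$ is invertible.

By the implicit function theorem, $z(\lambda)$ is real analytic on $[0,\lambda_1)$. It agrees with $u_G$ near $0$, so it continues (2.8) across $(0,\lambda_1)$. Stieltjes inversion shows that $\mu_x$ has no mass on $(1/\lambda_1,\infty)$. Now let $\lambda_1\to\lambda^*$. ∎

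**REMARK 2.6.** 1. Variable coefficients are covered: if $h\in X$ and $h\ge0$, then $G_hf=G(hf)$ is a potential operator. To see this, take $c>\|h\|$ and put $Nf=P_c((1-h/c)f)$. Then $0\le N\le P_c$, and $P_c$ has spectral radius less than one because $P_c(T+1/c)=T$. Since $I+G_h=(I+cG)(I-N)$, we get

$$(I+G_h)^{-1}G_h=\sum_{k\ge0}N^k(P_c-N).$$

This operator is positive and maps $1$ to at most $\sum N^k(1-N1)=1$. The same holds for positive multiples of $h$, which proves (1.2).

2. By the first remark, for $\lambda<0$ equation (1.1) has at most one solution with values in a given interval on which $g$ is real and nondecreasing. Indeed, the difference of two such solutions is annihilated by some $I+G_h$.

3. The bound (2.7) is computable in advance, with $t_\pm=\pm1/r$. In the setting of Theorem 2.5(b), taking a constant $w=z\in J$ in the proof gives $\lambda^*\ge z/(g(z)\|T\|)$.

4. The necessity statements concern the whole class of potential operators. A particular operator may behave better than the criterion predicts.

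5. Affine functions must be excluded from Theorem 2.2. For $g(z)=1+z$, the whole plane is a trapping set for every $\lambda$, but $G=I$ gives $u_G=\lambda/(1-\lambda)$.

## 3. Applications and numerical examples

In the first two examples we take $\lambda=-e^{i\phi}$ with $0\le\phi<\pi$. By scaling and conjugation, this covers all $\lambda\notin[0,\infty)$.

**EXAMPLE 3.1.** Let $g(z)$ be one of

$$e^z,\qquad(1-z)^{-p}\quad(p>0),\qquad(1+z)^p\quad(p>1).$$

In the respective variables $\xi=e^{-z}$, $(1-z)^{1+p}$ and $(1+z)^{1-p}$, equation (1.7) becomes $\xi'=ce^{i\phi}$ with $c>0$, and $z=0$ corresponds to $\xi=1$. The sector $0\le\arg\xi<\phi$ is invariant; for $\phi=0$ we use the positive half-axis.

In the $z$-plane this sector becomes a strip, a sector of opening $\phi/(1+p)$, or a sector of opening $\phi/(p-1)$. It is a trapping set in the first two cases, and in the third if $\phi\le(p-1)\pi$. If $\phi>(p-1)\pi$ in the third case, then $1<p<2$ and the trajectory of $0$ reaches $(-\infty,-1]=\mathbb C\setminus\Sigma$. So $\lambda$ is not admissible.

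Consequently, Theorems 2.3–2.5 give convergence for $e^z$, for all $(1-z)^{-p}$, and for $(1+z)^p$ with $p\ge2$. For $3/2\le p<2$, the conditions of Theorem 2.3 hold but those of Theorem 2.4 fail. For $1<p<3/2$, there are a potential operator and a $\lambda<0$ for which (1.4) diverges for every $\alpha\in(0,1]$.

**EXAMPLE 3.2.** The criterion does not require solving (1.7). Let $g(z)=\sum c_je^{k_jz}$ be a finite sum with $c_j>0$ and $1\le k_j\le2$. With $z=x+iy$, we have

$$y'=-\sum c_je^{k_jx}\sin(\phi+k_jy).$$

This is nonpositive at $y=0$ and nonnegative at $y=-\phi$, so trajectories cannot leave the strip $-\phi\le y\le0$.

Blow-up to the left is impossible because $g$ is bounded there. To exclude blow-up to the right, put $k=\max k_j$ and $\xi=e^{-kz}$. Then $\xi'$ tends to a positive multiple of $e^{i\phi}$ as $x\to\infty$. Reaching $\xi=0$ in finite time would force $e^{i(\phi+ky)}\to-1$, whereas $|\phi+ky|\le\phi<\pi$. So the strip is a trapping set, and Theorems 2.3–2.5 give convergence.

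The substitution $\tilde z=(p-1)\log(1+z)$ gives the same conclusion for $g(z)=\sum c_j(1+z)^{p_j}$ with $c_j>0$ and $2\le p\le p_j\le2p-1$.

**EXAMPLE 3.3.** Let $g(z)=\sinh(b+z)$ with $b>0$, which corresponds to the Poisson–Boltzmann equation with boundary value $b$. The function $\tanh((b+z)/2)$ maps the strip $|\operatorname{Im}z|<\pi/2$ conformally onto $U(0,1)$, and the flow multiplies it by $e^{s\lambda}$. The strip is therefore a trapping set whenever $\operatorname{Re}\lambda<0$. Method (1.4), with $\alpha$ as in (2.6), converges for every potential operator and every $\lambda<0$.

**EXAMPLE 3.4.** We return to problem (1.6), with $\lambda=-2$. The first five components at $x=0$ are

$$\frac12,\qquad\frac5{24},\qquad\frac{47}{360},\qquad\frac{1957}{20160},\qquad\frac{5141}{64800}.$$

The solution is $u(x)=2\log(\cos\theta/\cos\theta x)$, where $\theta=\cos\theta$. Thus $u(0)\approx-0.6047$. Table 1 compares the divergent partial sums with the enclosures (2.9).

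**Table 1.** Approximations of $u(0)$: Example 3.4

| $m$ | sum of $2m+1$ terms of (1.3) | $\widetilde R_m$ | $R_m$ |
|---|---|---|---|
| 1 | −1.2111 | −0.6302 | −0.5455 |
| 2 | −2.1967 | −0.6066 | −0.5995 |

With $t_-=0$ and $t_+=1/\lambda^*$, where $\lambda^*\approx0.8785$, the rate in (2.7) is $q^2\approx0.083$. The errors of $R_1$ and $R_2$ are about $0.059$ and $0.0052$.
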